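\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{thmtools,thm-restate}

\spnewtheorem{myclaim}{Claim}{\itshape}{\rmfamily}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator{\del}{del}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Tight Migration Bounds for Makespan Scheduling via Sensitivity with Enlarged Bins}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Tight Migration Bounds for Makespan Scheduling}
\institute{}
\maketitle

\begin{abstract}
We study how much of a packing or a schedule has to change when an item is added or removed. For online makespan minimization on identical machines, Sanders, Sivadasan, and Skutella (ICALP, 2004) maintain a $(1+\eps)$-approximation with migration factor $2^{O((1/\eps)\log^2(1/\eps))}$. This is still the best published bound. It comes from the sensitivity theorem of Cook et al., whose dependence on the number of rows and the largest coefficient was shown to be tight by Berndt, Jansen, and Lassota. Recently, Deppert et al.\ proved that migration $2^{\Omega(1/\eps)}$ is necessary.

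We close this gap: the optimal migration factor is $2^{\Theta(1/\eps)}$. The upper bound follows from a sensitivity theorem for bins enlarged by a factor $1+\eps$. If a set of items fits into $m$ unit bins, then in \emph{every} distribution of the items to $m$ bins of bounded load, any overloaded bin can be repaired by repacking $2^{O(1/\eps)}$ bins. This number depends neither on the number of item sizes nor on the number of items per bin. We also show that the optimal amortized migration factor under arrivals and departures is $2^{\Theta(1/\eps)}$, and that local search which reoptimizes $r$ machines at a time has approximation ratio $1+\Theta(1/\log r)$.
\end{abstract}

\section{Introduction}

The \emph{sensitivity} of an Integer Linear Program (ILP) is the distance by which an optimal solution has to move when the right-hand side changes. One of its main algorithmic uses is online scheduling with migration. Here, jobs $j$ with sizes $p_j>0$ arrive one at a time and are assigned to $m$ identical machines. The \emph{load} of a machine is the total size of its jobs, the \emph{makespan} is the largest load, and $\OPT$ is the smallest possible makespan for the current jobs. An algorithm is \emph{$(1+\eps)$-competitive} if its makespan is always at most $(1+\eps)\OPT$.

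An algorithm has \emph{migration factor} $\beta$ if, on the arrival of $j$, it moves earlier jobs of total size at most $\beta p_j$. It has \emph{amortized migration factor} $\beta$ if the total size moved so far is always at most $\beta$ times the total size that has arrived. Throughout, $0<\eps\le1$, logarithms are binary, and $[m]=\{1,\dots,m\}$.

Sanders, Sivadasan, and Skutella~\cite{SSS} introduced the migration factor and showed that it can be bounded in terms of $\eps$ alone. They describe a schedule by an ILP with $d=O((1/\eps)\log(1/\eps))$ rows and coefficients at most $\Delta=O(1/\eps)$. The sensitivity theorem of Cook et al.~\cite{CGST} then gives a bound of the form $\Delta^{O(d)}$.

\begin{proposition}[\cite{SSS}]
There is a $(1+\eps)$-competitive algorithm with migration factor $2^{O((1/\eps)\log^2(1/\eps))}$.
\end{proposition}

A better general sensitivity theorem would improve this factor. Berndt, Jansen, and Lassota~\cite{BJL} ruled this out: sensitivity $\Delta^{\Theta(d)}$ occurs even for the configuration ILP of Bin Packing, if the objective function is chosen suitably. Their examples give no bound on the migration factor itself. Such a bound was found recently by Deppert, Fischer, Mathwieser, and Verschae.

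\begin{proposition}[Theorem 3 in~\cite{DFMV}]\label{p:lower}
Let $h\ge2$, $m=2^h-1$, and $T=880h$. There are a set $I$ of jobs with integral sizes and a job $j^*$ of size $4$ with $\OPT(I)=T$ and $\OPT(I\cup\{j^*\})=T+1$. In an optimal schedule of $I$, one machine has load $T-1$ and all others have load $T$. To turn any optimal schedule of $I$ into any optimal schedule of $I\cup\{j^*\}$, every machine must give up jobs of total size at least $165h$.
\end{proposition}

If $\eps(T+1)<1$, a $(1+\eps)$-approximate schedule of either instance is optimal. Thus the migration factor is at least $2^{\Omega(1/\eps)}$.

We prove that this lower bound is the right answer. Our main result is a statement about packings, and it assumes no structure in the packing that is to be repaired.

\begin{restatable}{theorem}{repair}\label{t:repair}
There is a constant $c$ such that the following holds with $\kappa(\eps)=\lceil 2^{c/\eps}\rceil$. Let $J$ be a set of items that fits into $m$ bins of capacity $1$. Let $S_1,\dots,S_m$ be any partition of $J$ into possibly empty sets of total size at most $4$ each. Then every $F\subseteq[m]$ is contained in a set $M\subseteq[m]$ with $|M|\le\kappa(\eps)|F|$ such that the items of $\bigcup_{i\in M}S_i$ fit into $|M|$ bins of capacity $1+\eps$.
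\end{restatable}

By Proposition~\ref{p:lower}, only the constant $c$ can be improved. The theorem determines the optimal migration factor up to the constant in the exponent.

\begin{restatable}{theorem}{arrivals}\label{t:arrivals}
For job arrivals, there is a deterministic $(1+\eps)$-competitive algorithm with migration factor $2^{O(1/\eps)}$. Hence the optimal migration factor is $2^{\Theta(1/\eps)}$ as $\eps\to0$.
\end{restatable}

Skutella and Verschae~\cite{SV} also allow jobs to depart, and they obtain the amortized migration factor $2^{O((1/\eps)\log^2(1/\eps))}$. We settle their model for the makespan objective as well.

\begin{restatable}{theorem}{departures}\label{t:departures}
For job arrivals and departures, there is a deterministic $(1+\eps)$-competitive algorithm with amortized migration factor $2^{O(1/\eps)}$. The optimal amortized migration factor is $2^{\Theta(1/\eps)}$ as $\eps\to0$.
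\end{restatable}

For fixed $\eps$, both algorithms take polynomial time per update. We do not optimize the dependence of their running time on $\eps$. Theorem~\ref{t:repair} further yields a sensitivity bound for the Bin Packing ILP with enlarged bins that is independent of $d$ and $\Delta$ (Corollary~\ref{c:ilp}), and a tight bound for local search (Corollary~\ref{c:local}).

\paragraph*{Rounded Items and Spare Slots}
The usual rounding uses $1/\eps$ sizes in each of the $\log(1/\eps)$ \emph{scales} $(2^{-k},2^{1-k}]$. We show that each scale admits an alternative. Either its items can be rounded to only $O(k2^{-k/2}/\eps)$ sizes, which depend on the packing, or a bounded number of bins can exchange items so that room for one more item of that scale appears. We apply the second option as long as possible and then the first one.

The rounded items need only $O(1/\eps)$ equations in total. The items that took part in an exchange still have many sizes. However, their equations need to hold only approximately, because the spare room absorbs errors. We replace these equations by one row and at most one additional column per scale. The resulting matrix has subdeterminants $2^{O(1/\eps)}$, and we finish with the cone decomposition argument of Cook et al.~\cite{CGST}.

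\paragraph*{Related Work}
Sanders et al.~\cite{SSS} asked whether polynomial migration is possible, and the question was emphasized in~\cite{GSV}. The negative answer in~\cite{DFMV} left a factor $\log^2(1/\eps)$ between the exponents. All lower bounds in the present paper are short consequences of that construction. Our contribution is the upper bounds.

For Bin Packing, Epstein and Levin~\cite{EL} gave an asymptotic approximation scheme with bounded migration, and Jansen and Klein~\cite{JK} achieved polynomial migration. These algorithms may open additional bins, which is not possible in our setting.

Smaller ILPs for offline makespan minimization were developed by Jansen, Klein, and Verschae~\cite{JKV} and by Berndt, Deppert, Jansen, and Rohwedder~\cite{BDJR}. They have sparse columns but still $\Theta((1/\eps)\log(1/\eps))$ rows. We start from the same grid of sizes as~\cite{BDJR}. Gluing tiny items together is also standard, see~\cite{AAWY}.

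Local optima for the jump and swap neighborhoods can be a factor $2-2/(m+1)$ away from the optimum~\cite{SchV}. Larger exchanges between two machines are studied in~\cite{RSV}.

\section{Rounding of Packings}

This section establishes the alternative between rounding and spare room. We first prove it for one scale and then apply it to a whole packing.

\subsection{Rounding of a Single Scale}

Fix positive integers $q$ and $\Delta$ and a real number $K$ with $1\le K\le q$. A \emph{group} is a multiset of at most $\Delta$ integers from $(q,2q]$. We write $p(C)$ for the sum of a multiset $C$. A \emph{refill} of a list $C_1,\dots,C_t$ of groups is a list $C_1',\dots,C_t'$ of multisets of integers from $(q,2q]$ with $p(C_i')\le p(C_i)+K$ for all $i$. We identify multisets with their multiplicity vectors and write $\mathbf 1_s$ for a unit vector. The \emph{gain} of the refill is the vector $\sum_iC_i'-\sum_iC_i$. Define
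\[
G=(\Delta+2)^{\lfloor q/K\rfloor+1}\qquad\text{and}\qquad R=\frac{3q}{K}\,(3+\log K).
\]

\begin{lemma}\label{l:scale}
Let $\mathcal C$ be a set of groups, and let $V$ be the set of sizes that occur in them. At least one of the following holds.
\begin{enumerate}
\item[(a)] Some list of at most $G$ members of $\mathcal C$, with repetitions allowed, has a refill with gain $\mathbf 1_{2q}$.
\item[(b)] There is a map $\rho\colon V\to\mathbb R$ with at most $R$ values such that $\rho(s)\ge s$ for all $s\in V$ and $\sum_{s\in C}\rho(s)\le p(C)+K$ for all $C\in\mathcal C$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $V\ne\emptyset$. A \emph{trade} $a\to b$ is a list of members of $\mathcal C$ together with a refill of gain $\mathbf 1_b-\mathbf 1_a$. Gains add up when lists are concatenated. In particular, trades $a\to b$ and $b\to b'$ combine to a trade $a\to b'$.

We maintain a subset of $V$ whose elements we call \emph{anchors}. It contains $\min V$, and consecutive anchors differ by more than $K$. For $s\in V$, let $a(s)$ be the largest anchor that is at most $s$. We also maintain a number $\Gamma$ such that every $s\in V$ has a trade $a(s)\to s$ of length at most $\Gamma$.

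Initially, scan $V$ in increasing order, starting with the anchor $\min V$. Make a size an anchor if it exceeds the previous anchor by more than $K$. This creates at most $\lfloor q/K\rfloor+1$ anchors, and $s-a(s)\le K$ holds for all $s$. We can take $\Gamma=1$: choose a group that contains $a(s)$ and replace one copy of $a(s)$ by $s$.

For an anchor $a$, let $\ell(a)$ be the distance to the next anchor. For the largest anchor, put $\ell(a)=2q$. The \emph{excess} of a group is $E(C)=\sum_{s\in C}(s-a(s))$.

Suppose that $E(C)\ge\ell(a)$ for some $C\in\mathcal C$ and some anchor $a=a(s_0)$ with $s_0\in C$. Form a list from $C$ and one trade $a(s)\to s$ for each element $s$ of $C$, counted with multiplicity. Refill $C$ by the multiset $C'=\{a(s):s\in C\}$. This list has length at most $1+\Delta\Gamma$, its total gain is zero, and $p(C')\le p(C)-\ell(a)$. There are two cases.
\begin{itemize}
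\item If $a$ is the largest anchor, add $2q$ to $C'$ and stop. The gain is now $\mathbf 1_{2q}$.
\item Otherwise, replace one copy of $a$ in $C'$ by the next anchor $a^+=a+\ell(a)$. This gives a trade $a\to a^+$. Remove $a^+$ from the anchors. Each size $s$ whose anchor was $a^+$ has a trade $a\to s$ of length at most $1+\Delta\Gamma+\Gamma$. Hence we can continue with $(\Delta+2)\Gamma$ in place of $\Gamma$.
\end{itemize}
The second case occurs at most $\lfloor q/K\rfloor$ times. So if the first case ever occurs, its list has length at most $G$, and (a) holds. If it never occurs, the process ends with
\begin{equation}\label{e:excess}
E(C)<\ell(a(s))\qquad\text{for all }C\in\mathcal C\text{ and }s\in C.
\end{equation}

We derive (b) from~\eqref{e:excess}. Let $s\in V$, $\ell=\ell(a(s))$, and $e=s-a(s)$. Note that $e<\ell$ and $K\le\ell$. If $e\le\ell/K$, put $\rho(s)=s$. Otherwise, round $e$ up to the next number $e'$ of the form $(\ell/K)(1+K/\ell)^j$ with an integer $j\ge1$, and put $\rho(s)=a(s)+e'$. In both cases, $0\le\rho(s)-s\le Ke/\ell$. A group with excess zero is unchanged. For every other group, \eqref{e:excess} gives
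\[
\sum_{s\in C}(\rho(s)-s)\le K\sum_{s\in C}\frac{s-a(s)}{E(C)}=K.
\]

It remains to count the values of $\rho$. Since $e$ is an integer, an anchor contributes at most $\ell/K+1$ unrounded values. Since $(1+K/\ell)^{\ell/K}\ge2$, it contributes at most $\lceil(\ell/K)\log K\rceil$ rounded values. Together these are at most $(\ell/K)(3+\log K)$ values. The numbers $\ell(a)$ sum to at most $3q$, so $\rho$ has at most $R$ values. \qed
\end{proof}

\subsection{Rounding of All Scales}

From now on, $q=2^L$ for an integer $L\ge3$. An item has \emph{scale} $k\in[L]$ if its size lies in $(2^{-k},2^{1-k}]$. It is \emph{regular} if, in addition, its size is a multiple of $2^{-k}/q$. Measured in this unit, the regular sizes of scale $k$ are the integers in $(q,2q]$.

For scale $k$ we use Lemma~\ref{l:scale} with $\Delta_k=2^{k+1}$ and $K_k=2^{k/2}$. The resulting numbers $G_k$ and $R_k$ satisfy $\log G_k\le(k+2)(q2^{-k/2}+1)$ and $R_k=3q2^{-k/2}(3+k/2)$. As $L^2=O(q)$, we get
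\begin{equation}\label{e:sums}
\sum_{k=1}^L K_k\frac{2^{-k}}{q}<\frac3q,\qquad
\sum_{k=1}^L k(R_k+1)=O(q),\qquad
\prod_{k=1}^L G_k=2^{O(q)}.
\end{equation}

A \emph{slot} is a reserved part of a bin. It can hold one item that is no larger than the slot.

\begin{lemma}\label{l:slots}
Suppose that a set of regular items fits into $m$ bins of capacity $\tau\le2$. Then we can label each item as \emph{rounded}, \emph{loose}, or \emph{exceptional}, and place slots in $m$ bins, such that the following holds.
\begin{enumerate}
\item Each item has a slot of its own, which inherits its label and its scale. A rounded slot is at least as large as its item. Loose and exceptional slots have exactly the size of their item.
\item All other slots are \emph{spare}. Each spare slot has a scale $k$ and size $2^{1-k}$.
\item The slots in each bin have total size at most $\tau+3/q$.
\item The rounded slots of scale $k$ have at most $\min\{R_k,q\}$ different sizes.
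\item The number of loose items of scale $k$ is at most $\Delta_kG_k$ times the number of spare slots of scale $k$.
\item There are at most $2^{O(q)}$ exceptional items.
\end{enumerate}
\end{lemma}

\begin{proof}
We treat each scale $k$ separately. The items of scale $k$ in a bin of the given packing form a group, since there are at most $\Delta_k$ of them. At first, all bins are unprocessed. Call a group \emph{frequent} if it is the group of at least $G_k$ unprocessed bins.

Suppose that (a) of Lemma~\ref{l:scale} holds for the set of frequent groups. Its list can be realized by distinct unprocessed bins. Label the items of scale $k$ in these bins as loose, and use the refill as the slots of scale $k$ in these bins. This provides one slot for each of the at most $\Delta_kG_k$ items, and one spare slot. Mark the bins as processed, update the set of frequent groups, and repeat.

Eventually (a) fails, so (b) holds for the frequent groups. In unprocessed bins with a frequent group, label the items of scale $k$ as rounded and give them slots according to $\rho$. In the other unprocessed bins, label them as exceptional and give them slots of their own size.

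There are at most $\binom{q+\Delta_k}{q}\le8^q$ different groups. Hence scale $k$ has at most $8^qG_k\Delta_k$ exceptional items. Scale $k$ increases the load of any bin by at most $K_k2^{-k}/q$. Properties 3 and 6 now follow from~\eqref{e:sums}, and the others hold by construction. \qed
\end{proof}

\section{Sensitivity with Enlarged Bins}

In this section we prove Theorem~\ref{t:repair}. We then translate it into a sensitivity bound for the configuration ILP.

\subsection{Sensitivity of General Packings}

Let $J$, $S_1,\dots,S_m$, and $F$ be as in Theorem~\ref{t:repair}. We may assume $F\ne\emptyset$. Let $q$ be the smallest power of two with $q\ge8/\eps$.

We first make all items regular. Within each $S_i$, glue the items of size at most $1/q$ into lumps of size in $(1/q,2/q]$. A \emph{remainder} of total size at most $1/q$ may be left in each $S_i$, and we set it aside. From now on, a lump counts as one item. Take the packing of the original items larger than $1/q$ into $m$ unit bins, and add the lumps one by one to a least loaded bin. The total size is at most $m$, so no load exceeds $1+2/q$.

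Next, round each size up to the nearest regular size. This keeps its scale and multiplies it by at most $1+1/q$. The items now fit into $m$ bins of capacity $\tau=1+4/q$, and we apply Lemma~\ref{l:slots}.

We call the sets $S_i$ the \emph{old bins} and the bins of Lemma~\ref{l:slots} the \emph{new bins}. Old bins contain items. New bins contain slots, of total size at most $1+7/q$ per bin. Give each item and slot of scale $k$ the \emph{weight} $2^{-k}$. The weight is less than the size, even before rounding. Hence every bin has total weight at most $4$.

The \emph{type} of a bin records whether it is old or new. For each scale, it also records the number of rounded items or slots of each slot size, the number of loose items or slots of each size, and the number of spare slots. Exceptional items and slots are not recorded. Let $n$ be the number of types that occur.

\begin{myclaim}\label{cl:types}
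We have $n\le2^{13q+1}$.
\end{myclaim}

\begin{proof}
A type has at most $3q$ counters per scale. A choice of counters of total weight $\omega\le4$ satisfies $1\le2^{4q}\cdot2^{-q\omega}$. Summing the right-hand side over all non-negative integral choices gives
\[
n\le2\cdot2^{4q}\prod_{k=1}^L\bigl(1-2^{-q2^{-k}}\bigr)^{-3q}.
\]
The numbers $q2^{-k}$ are distinct powers of two, each at least $1$. The claim follows from $\prod_{i\ge0}(1-2^{-2^i})\ge1-\sum_{i\ge0}2^{-2^i}\ge1/8$. \qed
\end{proof}

A vector $x\in\mathbb R^n_{\ge0}$ describes a fractional selection of $x_e$ bins of each type $e$. We define integral matrices $H$, $B_k$ and non-negative integral vectors $u_k$, $w_k$ by what they count in such a selection.
\begin{itemize}
\item The first entry of $Hx$ is the number of old bins minus the number of new bins. For each scale and each of its rounded slot sizes, $Hx$ has one more entry. It is the number of rounded items with that slot size minus the number of such slots.
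\item For each of the $q$ regular sizes of scale $k$, the vector $B_kx$ has one entry. It is the number of loose items of that size minus the number of loose slots of that size.
\item The number $u_k^\top x$ counts the spare slots of scale $k$.
\item The number $w_k^\top x$ counts the loose items and the loose slots of scale $k$ together.
\end{itemize}
The \emph{surplus} of scale $k$ is
\[
\sigma_k(x)=u_k^\top x-\lVert B_kx\rVert_1.
\]
We call $x\ge0$ \emph{feasible} if $Hx=0$ and $\sigma_k(x)\ge0$ for all $k$. Each $\sigma_k$ is positively homogeneous and superadditive, so the feasible vectors form a convex cone. We will also use that
\begin{equation}\label{e:norm}
\lVert B_kx\rVert_1\le w_k^\top x\qquad\text{for all }x\ge0.
\end{equation}

A bin is \emph{forced} if it is an old bin $S_i$ with $i\in F$, or if it contains an exceptional item or slot. The number $\varphi$ of forced bins is at most $|F|+2^{O(q)}$.

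\begin{myclaim}\label{cl:pack}
Consider a set of old and new bins that contains all forced bins and whose vector $z$ of type counts is feasible. Let $M$ be the index set of its old bins. Then the original items of $\bigcup_{i\in M}S_i$ fit into $|M|$ bins of capacity $1+\eps$.
\end{myclaim}

\begin{proof}
As $Hz=0$, exactly $|M|$ new bins are selected, and their rounded slots take all rounded items of the selected old bins. Every exceptional item goes to its own slot. Put loose items into selected loose slots of the same size for as long as possible. At most $\lVert B_kz\rVert_1\le u_k^\top z$ loose items of scale $k$ are left, and they go to the selected spare slots of scale $k$. Finally, add the remainders of the selected old bins, one to each selected new bin. No load exceeds $1+8/q\le1+\eps$. \qed
\end{proof}

It remains to find a small feasible selection. Call $x\ge0$ \emph{balanced} if
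\[
Hx=0,\qquad B_kx=0,\qquad w_k^\top x\le2\Delta_kG_k\,u_k^\top x\qquad\text{for all }k\in[L].
\]
By Lemma~\ref{l:slots}, the vector $x^0$ that counts all $2m$ bins is balanced. We do not bound the generators of the cone of balanced vectors, which has $\Theta(q\log q)$ constraints. Instead, we decompose balanced vectors within the larger cone of feasible vectors.

\begin{lemma}\label{l:cone}
Every balanced vector is a non-negative combination of feasible integral vectors of $\ell_1$-norm $2^{O(q)}$.
\end{lemma}

\begin{proof}
The balanced vectors form a pointed polyhedral cone. It therefore suffices to consider a vector $x$ on an extreme ray. Apart from non-negativity, the cone has at most $1+2qL+L$ constraints. Thus $x$ has at most $2+2qL+L\le\nu:=3qL$ non-zero entries. We discard all types outside its support.

\smallskip\noindent
\emph{Step 1: Splitting $x$.} Put $U_k=u_k^\top x=\sigma_k(x)$. Call a type $e$ \emph{$k$-active} if $(u_k+w_k)_e>0$. The weight bound gives $(u_k+w_k)_e\le2^{k+2}\le4q$. Since $x$ is balanced, every $k$-active type satisfies
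\begin{equation}\label{e:active}
x_e\le(u_k+w_k)^\top x\le3\Delta_kG_kU_k.
\end{equation}
In particular, if $U_k=0$, then no type is $k$-active and $\sigma_k$ vanishes identically. For each $k$ with $U_k>0$, consider the interval
\[
I_k=\Bigl[\frac{U_k}{8q\nu},\;3\Delta_kG_kU_k\Bigr].
\]
The union of these intervals has at most $L$ connected components. We write them as $[t_j,t_jN_j]$. Comparing lengths on a logarithmic scale, and using~\eqref{e:sums} and $q^{O(L)}=2^{O(q)}$, we obtain
\begin{equation}\label{e:bands}
\prod_j\nu N_j\le\nu^L\prod_{k=1}^L24q\nu\Delta_kG_k=2^{O(q)}.
\end{equation}
For each component, define an integral vector $v_j$ by
\[
(v_j)_e=\begin{cases}\lfloor x_e/t_j\rfloor&\text{if }x_e\in[t_j,t_jN_j],\\0&\text{otherwise.}\end{cases}
\]
Then $\lVert v_j\rVert_1\le\nu N_j$. These vectors have disjoint supports, so there is a vector $y\ge0$ with
\begin{equation}\label{e:split}
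x=\sum_jt_jv_j+\sum_ey_e\mathbf 1_e.
\end{equation}

\smallskip\noindent
\emph{Step 2: The surplus of the parts.} We show that, for every $k$,
\begin{equation}\label{e:surplus}
\sum_jt_j\,\sigma_k(v_j)+\sum_ey_e\,\sigma_k(\mathbf 1_e)\ge0.
\end{equation}
This is trivial if $U_k=0$. Otherwise, let $j$ be the component that contains $I_k$, and put $x'=x-t_jv_j\ge0$. By~\eqref{e:active}, the entry $x_e$ of a $k$-active type either lies in this component or is smaller than $t_j$. In both cases, $x'_e<t_j\le U_k/(8q\nu)$. Therefore
\[
(u_k+w_k)^\top x'\le4q\nu t_j\le U_k/2.
\]
With $B_kx=0$ and~\eqref{e:norm}, it follows that
\[
t_j\,\sigma_k(v_j)=U_k-u_k^\top x'-\lVert B_kx'\rVert_1\ge U_k/2.
\]
The other terms of~\eqref{e:split} add up to $x'$, and $\sigma_k(v)\ge-w_k^\top v$ holds for all $v\ge0$. Hence the other terms of~\eqref{e:surplus} add up to at least $-w_k^\top x'\ge-U_k/2$. This proves~\eqref{e:surplus}.

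\smallskip\noindent
\emph{Step 3: A system with few rows.} Let $v$ range over the list of all vectors $v_j$ and all unit vectors $\mathbf 1_e$. Consider the following linear system in non-negative variables $\alpha_v$ and $\gamma_k$:
\begin{equation}\tag{I}\label{e:system}
\sum_v\alpha_v\,Hv=0,\qquad\sum_v\alpha_v\,\sigma_k(v)-\gamma_k=0\quad\text{for }k\in[L].
\end{equation}
By superadditivity, every solution yields a feasible vector $\sum_v\alpha_vv$. By~\eqref{e:split} and~\eqref{e:surplus}, some solution yields $x$.

The matrix of~\eqref{e:system} is integral. It has one row that counts bins and at most $R_k+1$ rows for each scale $k$. By~\eqref{e:sums}, the number of rows is $r=O(q)$. To estimate its subdeterminants, multiply every row of scale $k$ by $2^{-k}$. Recall that each bin has weight at most $4$ and that $|\sigma_k(v)|\le(u_k+w_k)^\top v$. So the scaled column of $\alpha_v$ has $\ell_1$-norm at most $5\lVert v\rVert_1$. The scaled column of $\gamma_k$ has norm at most $1$. By Hadamard's inequality, every subdeterminant of the unscaled matrix has absolute value at most
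\[
D=\prod_{k=1}^L2^{k(R_k+1)}\cdot5^r\cdot\prod_j\nu N_j.
\]
By~\eqref{e:sums} and~\eqref{e:bands}, we have $D=2^{O(q)}$.

By Cramer's rule, every extreme ray of the solution cone of~\eqref{e:system} has an integral generator with at most $r+1$ non-zero entries, each at most $D$. It yields a feasible integral vector of norm at most $(r+1)D\prod_j\nu N_j=2^{O(q)}$. The solution that yields $x$ is a non-negative combination of these generators. This proves the lemma. \qed
\end{proof}

We can now prove the main result.

\repair*

\begin{proof}
By Lemma~\ref{l:cone} and Carath\'eodory's theorem, we can write $x^0=\sum_{i=1}^n\alpha_ig_i$ with $\alpha_i\ge0$ and feasible integral vectors $g_i$ of norm $2^{O(q)}$. Put
\[
\mu_i=\alpha_i-\max\{0,\lfloor\alpha_i\rfloor-\varphi\}\qquad\text{and}\qquad z=\sum_{i=1}^n\mu_ig_i.
\]
Then $0\le\mu_i\le\min\{\alpha_i,\varphi+1\}$. Hence $z$ is feasible and $z\le x^0$. It is integral because $x^0-z$ is. By Claim~\ref{cl:types},
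\[
\lVert z\rVert_1\le n(\varphi+1)2^{O(q)}\le2^{O(1/\eps)}|F|.
\]

Consider a type $e$ with $z_e<x^0_e$. Some $i$ then satisfies $\mu_i<\alpha_i$ and $(g_i)_e\ge1$. For this $i$ we have $\mu_i\ge\varphi$, so $z_e\ge\varphi$. Thus $z_e\ge\min\{x^0_e,\varphi\}$ holds for every type. We can therefore select $z_e$ bins of each type $e$ in such a way that all forced bins are selected. Claim~\ref{cl:pack} completes the proof. \qed
\end{proof}

For fixed $\eps$, this proof gives a polynomial-time algorithm, provided that a packing into $m$ unit bins is given. Indeed, Lemma~\ref{l:scale} concerns objects of constant size and is used at most $m+1$ times per scale. The candidates for the vectors $g_i$ can be listed in constant time, and the coefficients $\alpha_i$ form a basic solution of a linear program.

\subsection{Sensitivity of the Bin Packing ILP}

Let $s\in(0,1]^d$ be a vector of item sizes. For $b\in\mathbb Z^d_{\ge0}$, let $m(b)$ be the minimum number of unit bins needed for $b_i$ items of each size $s_i$. This is the optimum of the configuration ILP with its natural objective $\lVert x\rVert_1$. Consider the enlarged knapsack polytope $\mathcal P_\eps=\{a\in\mathbb R^d_{\ge0}:s^\top a\le1+\eps\}$, and define
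\[
\Sol_\eps(b)=\Bigl\{x\in\mathbb Z_{\ge0}^{\mathcal P_\eps\cap\mathbb Z^d}:\ \sum_ax_aa=b,\ \lVert x\rVert_1=m(b)\Bigr\}.
\]
The following bound depends on neither $d$ nor $s$.

\begin{corollary}\label{c:ilp}
For all $b,b'\in\mathbb Z^d_{\ge0}$ and every $x\in\Sol_\eps(b)$, there is an $x'\in\Sol_\eps(b')$ with $\lVert x-x'\rVert_1\le2^{O(1/\eps)}\lVert b-b'\rVert_1$.
\end{corollary}

\begin{proof}
It suffices to treat $\lVert b-b'\rVert_1=1$, and the case $b'=0$ is trivial. If an item is added and $m(b')=m(b)+1$, open a bin for it. If an item is added and $m(b')=m(b)$, put it into any bin. If an item is removed, delete it, and merge two bins in case $m(b')=m(b)-1$. Now there are $m(b')$ bins. At most one of them has load above $1+\eps$, and its load is at most $4$. Apply Theorem~\ref{t:repair} to this bin. \qed
\end{proof}

\section{Migration of Schedules}

This section applies Theorem~\ref{t:repair} to scheduling. We treat arrivals first, then departures, and finally local search. A \emph{repair with capacity $T$ and accuracy $\delta$} is an application of the theorem with parameter $\delta$ after all sizes have been divided by $T$.

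\subsection{Migration under Arrivals}

Theorem~\ref{t:repair} needs no structure in the old schedule. So the algorithm does not have to remember a rounding or an ILP solution from one step to the next.

\arrivals*

\begin{proof}
Put $\delta=\eps/3$, so that $(1+\delta)^2\le1+\eps$. When a job $j$ arrives, use an approximation scheme~\cite{HS} to compute a schedule of all jobs with makespan $T\le(1+\delta)\OPT$. In the current schedule, assign $j$ to a least loaded machine $i$. Its load becomes at most $\OPT+p_j$. All other loads are at most $(1+\eps)\OPT$ by induction, since $\OPT$ never decreases. In particular, no load exceeds $2T$.

If $p_j\le\delta T$, then machine $i$ has load at most $(1+\delta)T\le(1+\eps)\OPT$, and nothing is moved. Otherwise, repair $F=\{i\}$ with capacity $T$ and accuracy $\delta$. The repacked machines get load at most $(1+\delta)T$. The total size moved is at most
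\[
2T\kappa(\delta)\le\frac{2\kappa(\delta)}{\delta}\,p_j=2^{O(1/\eps)}p_j.
\]
The lower bound follows from Proposition~\ref{p:lower}. \qed
\end{proof}

\subsection{Migration under Arrivals and Departures}

A single departure can lower $\OPT$ so much that all machines become overloaded. We guard against this as follows: if few departures can bring $\OPT$ down to $T$, then only few machines may have load well above $T$.

Let $\delta\le1/20$ be the reciprocal of an integer, and put $\Lambda=\kappa(\delta)/\delta$. Let $X$ be a set of jobs with $\OPT(X)\le1$. For $T\in\{0,\delta,2\delta,\dots,1\}$, let $\del_T(X)$ be the least number of jobs whose deletion leaves an instance with optimum at most $T$. This number is non-increasing in $T$, and $\del_1(X)=0$. For $i\in[m]$, define
\[
c_i(X)=\min\{T:\ \Lambda\cdot\del_T(X)<i\}.
\]
A schedule of $X$ is \emph{prepared} if its machines can be numbered so that machine $i$ has load at most $c_i(X)+2\delta$. Since $c_i(X)\le\min\{1,\OPT(X)+\delta\}$, a prepared schedule has makespan at most $\min\{1+2\delta,\OPT(X)+3\delta\}$.

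\begin{myclaim}\label{cl:static}
There is a schedule of $X$ in which each machine $i$ has load at most $c_i(X)+\delta$. Moreover, every schedule with at most one job per machine is prepared.
\end{myclaim}

\begin{proof}
Suppose that, for every $T$, a schedule has at most $\Lambda\del_T(X)$ machines of load above $T+\delta$. Number its machines by non-increasing load. Taking $T=c_i(X)$ shows that machine $i$ has load at most $c_i(X)+\delta$. A schedule with at most one job per machine meets this condition, because at most $\del_T(X)$ jobs are larger than $T$. This proves the second statement.

For the first statement, let $Y_T$ be a set of deleted jobs that attains $\del_T(X)$. We build schedules of $X\setminus Y_T$ with makespan at most $(1+\delta)T$, in increasing order of $T$. For $T=0$ the schedule is empty. To go from $T$ to $T+\delta$, delete the jobs of $Y_{T+\delta}\setminus Y_T$. Then insert the jobs of $Y_T\setminus Y_{T+\delta}$ one at a time. After each insertion, repair the receiving machine with capacity $T+\delta$ and accuracy $\delta$. This is possible because the current jobs are a subset of $X\setminus Y_{T+\delta}$ and no load exceeds $3(T+\delta)$.

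For $T=1$ we obtain a schedule of $X$. At stage $T$ all loads are at most $T+\delta$. Afterwards, the load of a machine can grow only if it takes part in a repair. The number of such machines is at most
\[
\kappa(\delta)\sum_{T\le T'<1}\del_{T'}(X)\le\Lambda\del_T(X).
\]
So the final schedule meets the condition above. \qed
\end{proof}

\begin{myclaim}\label{cl:update}
Let $X'$ arise from $X$ by inserting or deleting one job, and let $\OPT(X')\le1$. Every prepared schedule of $X$ can be turned into a prepared schedule of $X'$ by changing $2^{O(1/\delta)}$ machines.
\end{myclaim}

\begin{proof}
Number the machines as in the definition of a prepared schedule. Delete the departing job, or put the arriving job on machine $1$. Each $\del_T$ changes by at most one. Hence $c_i(X')\ne c_i(X)$ for at most $\Lambda/\delta$ indices $i$. Let $F$ consist of these indices and the index $1$.

Add a dummy job of size $3-c_i(X')\ge2$ to each machine $i$. Machines outside $F$ now have load at most $3+2\delta$, and no load exceeds $6$. By Claim~\ref{cl:static}, the jobs and the dummies fit into $m$ bins of capacity $3+\delta$. Repair $F$ with this capacity and accuracy $\delta/4$. This repacks $2^{O(1/\delta)}$ bins and gives them load at most $3+2\delta<4$. So each repacked bin holds exactly one dummy. Give the bin the number of that dummy, and remove all dummies. The resulting schedule is prepared. \qed
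\end{proof}

It remains to handle very small jobs, very large jobs, and changes in the magnitude of $\OPT$.

\departures*

\begin{proof}
Put $\delta=1/\lceil20/\eps\rceil$. For $\lambda>0$, let $V_\lambda=\sum_j\min\{p_j,\lambda\}$, where the sum ranges over the current jobs. An \emph{update} is an arrival or a departure. The algorithm works in phases. Outside of phases, each job has a machine of its own.

A phase starts whenever none is running and there are more than $m/4$ jobs. We then choose $\lambda$ with $V_\lambda=m\lambda/4$, which exists by continuity. The phase ends with the first update at which the values $\min\{p_j,\lambda\}$ of its updates sum to more than $\delta m\lambda$.

\smallskip\noindent
\emph{Invariants of a phase.} Scale the sizes so that $\lambda=1$. Before the last update of the phase, we have $|V_1-m/4|\le\delta m$. Hence $\OPT\ge1/4-\delta\ge1/5$.

Call a job \emph{small} if $p_j\le\delta$, and \emph{large} otherwise. A large job is \emph{huge} if $p_j>1$. The \emph{model size} of a large job is $\min\{p_j,1\}$, rounded up to a multiple of $\delta^2$. Model sizes are at most $1$ and sum to at most $(1+\delta)(1/4+\delta)m\le m/2$. So First Fit packs them into $m$ unit bins. We maintain two invariants.
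\begin{enumerate}
\item[(1)] The schedule of the large jobs is prepared with respect to the model sizes.
\item[(2)] Every machine that holds a small job has load at most $1/4+2\delta$.
\end{enumerate}
By Claim~\ref{cl:static}, both hold when every machine has at most one job. By (1), no machine holds two huge jobs. Since $V_1\le(1/4+\delta)m$, some machine has no huge job and load at most $1/4+\delta$. So a small job can always be added \emph{greedily}, that is, to a least loaded machine, without violating (2).

The invariants bound the makespan. A machine with a small job has load at most $\OPT+3\delta$. A machine with a huge job $j$ has load at most $p_j+2\delta$. Every other machine has load at most $(1+\delta)\OPT+3\delta$. As $\OPT\ge1/5$, the makespan is at most $(1+16\delta)\OPT\le(1+\eps)\OPT$.

\smallskip\noindent
\emph{Updates within a phase.} Small jobs are added greedily or deleted, without migration. For a large job $j$, apply Claim~\ref{cl:update}. Remove the small jobs from the changed machines and add them again greedily. Each old machine and each repacked bin holds at most one huge job. So the repacked bins can be assigned to the changed machines in such a way that no huge job moves. Each changed machine then gives up jobs of total size at most $2$. As $p_j>\delta$, the total size moved is at most $2^{O(1/\delta)}p_j$.

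\smallskip\noindent
\emph{The end of a phase.} We return to unscaled sizes. Carry out the last update by deleting the job or by adding it to a least loaded machine. The jobs larger than $\lambda$ are still on distinct machines, and $V_\lambda\le2m\lambda$.

If at most $m/4$ jobs remain, move the jobs of size at most $\lambda$ so that every job is alone. Otherwise, a new phase starts with some parameter $\lambda'$, and we establish its invariants as follows.
\begin{itemize}
\item If $\lambda'\ge\lambda/\delta$, remove all jobs of size at most $\lambda$. This leaves at most one job per machine, so the invariants hold. The removed jobs are small in the new phase, and we add them greedily.
\item If $\lambda'<\lambda/\delta$, build a new schedule from Claim~\ref{cl:static} and add the small jobs greedily. The jobs larger than $\lambda/\delta$ are on distinct machines in both schedules. We permute the new schedule so that they stay in place.
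\end{itemize}
In all cases, only jobs of size at most $\lambda/\delta$ move. Their total size is at most $V_\lambda/\delta\le2m\lambda/\delta$. This is at most $2/\delta^2$ times the total size of the updates in the phase that has just ended.

Each job causes at most two updates, so the amortized migration factor is $2^{O(1/\eps)}$. There are at most $1/\delta^2$ model sizes. Hence, for fixed $\eps$, the sets $Y_T$ and their schedules can be computed in polynomial time by dynamic programming.

\smallskip\noindent
\emph{Lower bound.} Take the instance of Proposition~\ref{p:lower} with the largest $h$ such that $\eps(880h+1)<1$. After the jobs of $I$, let $j^*$ arrive and depart $N$ times. These arrivals have total size $4N$ and force a migration of at least $165h(2^h-1)N$. Letting $N$ tend to infinity gives the bound $2^{\Omega(1/\eps)}$. \qed
\end{proof}

\subsection{Local Search}

An \emph{$r$-step} takes at most $r$ machines, including one of maximum load, and redistributes their jobs among them so that all of them end up below the previous makespan. A schedule is \emph{$r$-optimal} if it admits no $r$-step.

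\begin{corollary}\label{c:local}
For $r\ge2$, the worst-case ratio between the makespan of an $r$-optimal schedule and $\OPT$ is $1+\Theta(1/\log r)$.
\end{corollary}

\begin{proof}
An $r$-optimal schedule has makespan at most $2\OPT$. Otherwise, moving a job from a most loaded to a least loaded machine would be an $r$-step. If $\log r\ge c$, repair a most loaded machine with capacity $\OPT$ and accuracy $c/\log r$. This involves at most $r$ machines and must not be an $r$-step. Hence the makespan is at most $(1+c/\log r)\OPT$. For $\log r<c$, this bound follows from the bound $2\OPT$.

For the lower bound, use Proposition~\ref{p:lower} with the smallest $h$ such that $2^h-1>r^2+r$. Start from an optimal schedule of $I$ and add $j^*$ to the machine of load $T-1$, which gets load $T+3$. Then apply $r$-steps for as long as possible. After the first step, at most $r$ machines have load $T+2$ and none has more. Each further step reduces the number of these machines. If the makespan reached $T+1$, at most $r+r^2$ machines would have changed, which contradicts the proposition. So the process stops at an $r$-optimal schedule with ratio at least $(T+2)/(T+1)=1+\Omega(1/\log r)$. \qed
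\end{proof}

\begin{thebibliography}{99}

\bibitem{AAWY}
Alon, N., Azar, Y., Woeginger, G.J., Yadid, T.: Approximation schemes for scheduling on parallel machines. J. Sched. \textbf{1}(1), 55--66 (1998)

\bibitem{BDJR}
Berndt, S., Deppert, M.A., Jansen, K., Rohwedder, L.: Load balancing: The long road from theory to practice. In: ALENEX (2022). arXiv:2107.13638

\bibitem{BJL}
Berndt, S., Jansen, K., Lassota, A.: Tightness of sensitivity and proximity bounds for integer linear programs. In: SOFSEM (2021)

\bibitem{CGST}
Cook, W., Gerards, A.M.H., Schrijver, A., Tardos, \'E.: Sensitivity theorems in integer linear programming. Math. Program. \textbf{34}, 251--264 (1986)

\bibitem{DFMV}
Deppert, M.A., Fischer, D., Mathwieser, C., Verschae, J.: An exponential lower bound on the migration factor for online makespan scheduling. arXiv:2612.11324 (2026)

\bibitem{EL}
Epstein, L., Levin, A.: A robust APTAS for the classical bin packing problem. Math. Program. \textbf{119}, 33--49 (2009)

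\bibitem{GSV}
G\'alvez, W., Soto, J.A., Verschae, J.: Symmetry exploitation for online machine covering with bounded migration. In: ESA (2018). arXiv:1612.01829

\bibitem{HS}
Hochbaum, D.S., Shmoys, D.B.: Using dual approximation algorithms for scheduling problems: Theoretical and practical results. J. ACM \textbf{34}(1), 144--162 (1987)

\bibitem{JK}
Jansen, K., Klein, K.-M.: A robust AFPTAS for online bin packing with polynomial migration. SIAM J. Discrete Math. \textbf{33}(4) (2019). arXiv:1302.4213

\bibitem{JKV}
Jansen, K., Klein, K.-M., Verschae, J.: Closing the gap for makespan scheduling via sparsification techniques. Math. Oper. Res. \textbf{45}(4) (2020)

\bibitem{RSV}
Rohwedder, L., Safari, A., Vredeveld, T.: A $k$-swap local search for makespan scheduling. arXiv:2401.05956 (2024)

\bibitem{SSS}
Sanders, P., Sivadasan, N., Skutella, M.: Online scheduling with bounded migration. Math. Oper. Res. \textbf{34}(2), 481--498 (2009). Preliminary version in ICALP 2004

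\bibitem{SchV}
Schuurman, P., Vredeveld, T.: Performance guarantees of local search for multiprocessor scheduling. INFORMS J. Comput. \textbf{19}(1), 52--63 (2007)

\bibitem{SV}
Skutella, M., Verschae, J.: Robust polynomial-time approximation schemes for parallel machine scheduling with job arrivals and departures. Math. Oper. Res. \textbf{41}(3), 991--1021 (2016)

\end{thebibliography}

\end{document}
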